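\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\one}{\mathbf{1}}

\title{Orthogonal Gradients under a Regression Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic gradient with $d$ coordinates is usually made Neyman orthogonal by solving $d$ auxiliary regressions. We determine, up to logarithmic factors, the smallest error attainable from $n$ observations and $T$ calls to a scalar regression routine of accuracy $\eps$. A random perturbation of the labels reduces the squared nuisance error from $\eps^2$ to $\eps^2/T+d\eps^4$, even when $T$ is far smaller than $d$ and the regression class is nonconvex. The method returns one corrected nuisance, on which ordinary stochastic gradient descent is run. Lower bounds show that both terms are needed. The factor $d$ can be removed, but only with exponentially many calls. For vector targets, the $n^{-1/4}$ condition of double machine learning is therefore a threshold for oracle-efficient computation, while the statistical threshold is $(d/n)^{1/4}$.
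\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in causal inference and machine learning ask for
\begin{equation}\label{eq:target}
\ts=\arg\min_{\theta\in\R^d}L(\theta,g_0),\qquad L(\theta,g):=\E\,\ell(\theta,g(W);Z),
\end{equation}
where the nuisance $g_0$ is an unknown regression function. \citet{yu2025} analyzed stochastic gradient descent (SGD) when $g_0$ is replaced by an estimate with error $\eps$. The nuisance contributes $O(\eps^2)$ to the squared error of the iterates, and $O(\eps^4)$ if the loss is Neyman orthogonal. For other losses they proposed orthogonalized SGD (OSGD), which corrects each gradient using an estimate $\hat\Gamma$ of an orthogonalizing operator $\Gamma_0$. Its nuisance term is $\eps^4+\eps^2\|\hat\Gamma-\Gamma_0\|_{\rm Fro}^2$. They raised the question of how to compute this operator, and for fixed $d$ they estimated it one coordinate at a time.

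That recipe has two costs when $d$ is large, which is the case in which SGD is most useful. It trains $d$ auxiliary models. Moreover, if each model has error $\eps$, the nuisance term becomes $d\eps^4$. Reverse-mode differentiation produces all $d$ partial derivatives at the price of a few function evaluations \citep{baur1983}, and one may hope that orthogonalization is equally cheap. Can far fewer than $d$ regressions reduce the bias in all $d$ coordinates? Can a better use of the regressions remove the factor $d$?

We answer both questions for procedures that use a regression routine as a black box. Let $\M_T$ be the minimax squared error with $T$ calls to an exact penalized least-squares routine. Up to logarithmic factors in the error and in the location of the cutoff $T=d$,
\begin{equation}\label{eq:headline}
\M_T\;\asymp\;\frac dn+\frac{\eps^2}{T}\,\one\{T<d\}
+\min\Big\{\eps^2,\ \eps^4\Big(1+\frac{d}{\log 2T}\Big)\Big\}.
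\end{equation}

\paragraph{Contributions.}
We introduce \emph{dithered refitting}, which attains the term $\eps^2/T$ (Theorem~\ref{thm:dither}). It never forms $\hat\Gamma$, leaves the loss unchanged, and needs no convexity or stability of the regression class. We prove that its $1/T$ rate is optimal. We also prove that polynomially many calls cannot improve on $\min\{\eps^2,d\eps^4\}$ by more than a logarithm, even if every call may minimize an arbitrary empirical loss (Theorem~\ref{thm:lower}). Exponentially many calls do reach $\eps^4$ (Theorem~\ref{thm:net}).

These bounds determine the cost of the rate $d/n$ that is available when the nuisance is known (Corollary~\ref{cor:phase}). Suppose that $\eps^2\gg (d\log n)/n$, so that a correction is needed. If $\eps\le n^{-1/4}$, about $\min\{d,n\eps^2/d\}\le n^{1/4}$ calls are necessary and sufficient. If $n^{-1/4}\le\eps\le(d/n)^{1/4}$, the number of calls is exponential in $n\eps^4$. If $\eps\gg(d/n)^{1/4}$, no number of calls suffices.

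Section~\ref{sec:setting} describes the model, Section~\ref{sec:main} states the algorithms and results, and Section~\ref{sec:related} discusses earlier work. The proofs are in the Appendix.

\section{Orthogonal Learning with a Regression Oracle}\label{sec:setting}

An observation $Z\sim P$ contains a covariate $W$ and a real response $V$, and $g_0(w)=\E[V\mid W=w]$. The loss $\ell(\theta,a;z)$ sees the nuisance through the value $a=g(w)$. Write
\[
S(\theta,g;z)=\nabla_\theta\ell(\theta,g(w);z),\qquad
A(\theta,g;z)=\partial_a\nabla_\theta\ell(\theta,g(w);z),
\]
and define
\[
\gamma_0(w)=\E[A(\ts,g_0;Z)\mid W=w]\in\R^d,\qquad \gamma^u=\ip{u,\gamma_0}\quad(u\in\R^d).
\]
The gradient oracle
\begin{equation}\label{eq:no}
S(\theta,g;z)+\gamma_0(w)\,(v-g(w))
\end{equation}
is Neyman orthogonal: its mean has zero derivative in $g$ at $(\ts,g_0)$. Each $\gamma^u$ is a scalar regression function, with labels $\ip{u,A}$.

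\paragraph{Example 1 (Partially Linear Model).}
Let $\ell=\frac12(y-a-\ip{\theta,x})^2$, with $g_0$ learned from an auxiliary response $V$. Then $A=x$ and $\gamma_0=\E[X\mid W]$. The map $h\mapsto\E[\gamma_0h]$ is the operator $\Gamma_0$ in Example~4 of \citet{yu2025}.

\paragraph{Example 2 (Expected Conditional Covariance).}
Let $\ell=\frac12|\theta-x(v-a)|^2$. Again $A=x$. The target $\ts=\E\operatorname{Cov}(X,V\mid W)$ measures the association of $d$ exposures with an outcome after adjustment for $W$. All our lower bounds use this loss.

\paragraph{Example 3 (Generated Offset).}
Let $\ell=b(\ip{\theta,x}+a)-y\ip{\theta,x}+\frac12|\theta|^2$ with $b(t)=\log(1+e^t)$. Then $A=b''(\ip{\theta,x}+a)x$, so $\gamma_0$ depends on both $\ts$ and $g_0$.

\paragraph{Regression Calls.}
Let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$. We identify a vector of labels $y\in\R^n$ with a function on the sample. Expectations $P[\cdot]$ treat fitted functions as fixed.

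\begin{definition}[Regression Oracle]\label{def:oracle}
A regression oracle has a finite class $\F$ of real functions of $W$, a tolerance $\alpha\ge0$, and a real penalty $\pen$ that may depend on $W_1,\dots,W_n$ but not on the labels. A \emph{call} submits $y\in\R^n$ and receives an $\alpha$-minimizer over $\F$ of
\[
P_n(y-f)^2+\pen(f).
\]
The choice among $\alpha$-minimizers is an arbitrary measurable function of the sample and the labels.
\end{definition}

The class may be a discretized family of sparse models, trees or networks. The fit may jump when the labels change slightly.

\section{Stochastic Gradient Optimization}\label{sec:main}

We give one algorithm for small budgets and one for large budgets, and then prove lower bounds for all procedures. Table~\ref{tab:rates} lists the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Calls & Nuisance term\\
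\midrule
SGD \citep{yu2025} & $0$ & $\eps^2$\\
SGD after dithered refitting (Theorem~\ref{thm:dither}) & $T$ & $\eps^2/T+d\eps^4$\\
Coordinatewise OSGD \citep{yu2025} & $d$ & $d\eps^4$\\
Blockwise correction (Theorem~\ref{thm:net}) & $T\ge d$ & $\eps^4(1+d/\log(eT/d))$\\
\bottomrule
\end{tabular}
\caption{Contribution of the nuisance to the squared error when $\alpha=0$.}\label{tab:rates}
\end{table}

\paragraph{Notation and Assumptions.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The constants $c,C>0$ depend only on the constant $K\ge1$ below and may change from line to line.

\begin{assumption}[Loss]\label{asm:loss}
The loss is twice continuously differentiable in $(\theta,a)$. For all $\theta$, all $g$ with $\|g-g_0\|_4\le1$, and all unit vectors $e$:
\begin{enumerate}[label=(\alph*)]
\item \emph{Strong convexity:} $L(\cdot,g)$ is $K^{-1}$-strongly convex, with gradient $\E S(\theta,g;Z)$.
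\item \emph{Second moment:} $\E|S(\theta,g;Z)|^2\le Kd\,(1+|\theta-\ts|^2)$.
\item \emph{Smoothness:} if $|\theta-\ts|\le1$, then
$\|\ip{e,A(\theta,g;Z)-A(\ts,g_0;Z)}\|_2\le K(|\theta-\ts|+\|g-g_0\|_4)$.
\end{enumerate}
\end{assumption}

We start from a pilot $(\hat\theta,\hat g)$, obtained from separate data and regarded as fixed. Put
\[
\hat A=A(\hat\theta,\hat g;Z),\qquad R=V-\hat g(W).
\]

\begin{assumption}[Pilot and Class]\label{asm:pilot}
For some $\eps\le1/2$:
\begin{enumerate}[label=(\alph*)]
\item \emph{Pilot error:} $|\hat\theta-\ts|+\|\hat g-g_0\|_4\le\eps$.
\item \emph{Tails:} $R$, $\ip{e,\hat A}$ and $\gamma^e$ have $\psi_2$ norm at most $K$ for all unit vectors $e$.
\item \emph{Complexity and tolerance:} $d+\log|\F|\le n\eps^2$ and $\alpha\le\eps^2$.
\end{enumerate}
\end{assumption}

Uncorrected SGD provides a pilot $\hat\theta$ of this order of accuracy. The condition $d\le n\eps^2$ excludes only the case in which uncorrected SGD already has squared error $O(d/n)$.

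For $|u|\le1$ and $|s|\le1$, let $f_{u,s}$ be the answer to the call with labels
\begin{equation}\label{eq:labels}
y_i=\ip{u,\hat A_i}+sR_i .
\end{equation}
The regression function of these labels is within $O(\eps)$ of $\gamma^u$. Let $\Ev=\Ev(\eps)$ be the event that, for all such $(u,s)$, every $\alpha$-minimizer $f$ satisfies
\[
\|f-\gamma^u\|_4\le\eps\quad\text{and}\quad\|f\|_{\psi_2}\le K.
\]
This is what we mean by accuracy $\eps$. It holds as soon as each $\gamma^u$ can be approximated separately.

\begin{lemma}\label{lem:accuracy}
Suppose that Assumptions~\ref{asm:loss} and~\ref{asm:pilot} hold and $0\le\pen\le\eps^2$. Suppose also that $\min_{f\in\F}\|f-\gamma^u\|_4\le\eps$ for all $|u|\le1$, and that $\|f\|_{\psi_2}\le K$ and $\|f-f'\|_4\le K\|f-f'\|_2$ for all $f,f'\in\F$. Then $\Ev(C\eps)$ has probability at least $1-e^{-n\eps^2}$.
\end{lemma}

Both algorithms end with $n$ steps of SGD on fresh observations. For a nuisance $g$ and a vector $b$, the update is
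\begin{equation}\label{eq:sgd}
\theta^{(t)}=\theta^{(t-1)}-\eta_t\big(S(\theta^{(t-1)},g;Z_{n+t})+b\big),\qquad
\theta^{(0)}=\hat\theta,\quad \eta_t=\frac{2K}{t+8K^3d}.
\end{equation}

\paragraph{Dithered Stochastic Gradient Algorithm.}
Let $T\ge2$ be even. Draw $U_1,\dots,U_{T/2}$ independently and uniformly from the ball of radius $1/2$ in $\R^d$, and set
\begin{equation}\label{eq:dither}
\tilde g=\hat g+\frac1T\sum_{j=1}^{T/2}\big(f_{U_j,1}-f_{U_j,-1}\big).
\end{equation}
Then run \eqref{eq:sgd} with $g=\tilde g$ and $b=0$. The $T$ calls can be made in parallel.

Refitting the residual $R$ alone may achieve nothing, because its signal $g_0-\hat g$ lies below the resolution of the oracle. Adding $\ip{u,\hat A}$ moves the fit close to $\gamma^u$. As $u$ varies, the fit responds to the residual in the directions spanned by $\gamma_0$, and it does so correctly on average. The next identity makes this precise. Let $f^*_{u,s}$ be the first exact minimizer in a fixed ordering of $\F$.

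\begin{lemma}[Reciprocity]\label{lem:recip}
Let $U$, $e$ and $s$ be independent and uniform on the ball of radius $1/2$, the unit sphere and $[-1,1]$, respectively. For every sample, class and penalty,
\[
\tfrac12\,\E_U\,P_n\big[\hat A\,(f^*_{U,1}-f^*_{U,-1})\big]=P_n[\bar\gamma R],
\qquad\text{where}\quad \bar\gamma:=2d\,\E_{e,s}\big[e\,f^*_{e/2,s}\big].
\]
\end{lemma}

The right side is the correction in \eqref{eq:no}, evaluated with an estimate $\bar\gamma$ of all $d$ coordinates of $\gamma_0$. Sampling it directly has a variance that grows with $d$. On the left side, each sample has norm $O(\eps)$ in any dimension. The two sides are equal because both are averaged mixed derivatives of the optimal value of the regression problem.

\begin{theorem}\label{thm:dither}
Under Assumptions~\ref{asm:loss} and~\ref{asm:pilot}, the nuisance \eqref{eq:dither} satisfies
\[
\E\Big[\big|\nabla_\theta L(\ts,\tilde g)-P_n[\gamma_0(V-g_0)]\big|^2\one_\Ev\Big]
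\le C\Big(\frac{\eps^2}{T}+\alpha+d\eps^4\Big).
\]
The iterates of \eqref{eq:sgd} with $g=\tilde g$ and $b=0$ satisfy
\[
\E\big[|\theta^{(n)}-\ts|^2\one_\Ev\big]\le C\Big(\frac dn+\frac{\eps^2}{T}+\alpha+d\eps^4\Big).
\]
\end{theorem}

Until one of the other terms dominates, doubling the number of calls halves the bound, whatever the dimension. In contrast, correcting $T$ of the $d$ coordinates may leave a fraction $1-T/d$ of the squared bias. The first bound does not involve the optimizer. By strong convexity, the minimizer of $L(\cdot,\tilde g)$ is within $K|\nabla_\theta L(\ts,\tilde g)|$ of $\ts$. Any method that minimizes the original loss therefore benefits from the correction.

\paragraph{Blockwise Stochastic Gradient Algorithm.}
Now let $T\ge d$ and $m=\min\{d,\max\{1,\lfloor\log_5(T/d)\rfloor\}\}$. Divide the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. In each block choose a set $\mathcal N$ of unit vectors such that $\max_{u\in\mathcal N}|\ip{u,z}|\ge|z|/2$ for all $z$ supported on the block. One vector suffices if $m=1$, and $5^m$ suffice in general. Choose that block of $\hat b$ to minimize
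\[
\max_{u\in\mathcal N}\big|\ip{u,b}-P_n[Rf_{u,0}]\big| .
\]
This uses at most $T$ calls in total.

\begin{theorem}\label{thm:net}
Under Assumptions~\ref{asm:loss} and~\ref{asm:pilot}, the iterates of \eqref{eq:sgd} with $g=\hat g$ and $b=\hat b$ satisfy
\[
\E\big[|\theta^{(n)}-\ts|^2\one_\Ev\big]\le C\Big(\frac dn+\eps^4\Big(1+\frac{d}{\log(eT/d)}\Big)\Big).
\]
\end{theorem}

With $e^{O(d)}$ calls the bound is $d/n+\eps^4$, as if the loss had been orthogonal from the start. The factor $d$ is thus not forced by a lack of data.

\paragraph{Lower Bounds.}
We next compare these algorithms with all procedures that have the same access to $\F$.

\begin{definition}[Minimax Error]\label{def:minimax}
Fix $(n,d,\eps,\alpha,K)$. An instance consists of a loss, a law $P$, a pilot and a regression oracle. It is \emph{admissible} if Assumptions~\ref{asm:loss} and~\ref{asm:pilot} hold and $\Pr(\Ev)\ge9/10$.

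A $T$-call procedure knows these five parameters, the loss, the pilot and $Z_1,\dots,Z_{2n}$. It makes at most $T$ adaptive calls with arbitrary real labels, and may evaluate the answers anywhere. Its computation and randomness are unrestricted, but it has no other access to $\F$ or $\pen$.

We let $\M_T$ be the infimum of the numbers $x$ such that some $T$-call procedure returns $\tilde\theta$ with $\Pr(|\tilde\theta-\ts|^2\le x)\ge2/3$ on every admissible instance.
\end{definition}

By Markov's inequality, the error bounds of Theorems~\ref{thm:dither} and~\ref{thm:net} also bound $\M_T$, up to constants. Returning the pilot gives $\M_T\le\eps^2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let $K\ge C$, $n\ge2$, $\eps\le1/2$, $n\eps^2\ge Cd\log n$ and $\alpha\le c\eps^2$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Every budget:} for all $T\ge1$,
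\[
\M_T\ge c\Big(\frac dn+\min\Big\{\eps^2,\ \eps^4\Big(1+\frac{d}{\log(2dT)}\Big)\Big\}\Big).
\]
This holds for exact, unpenalized least squares. It remains true if each call may minimize any finite sum $\sum_i\ell_i(f(w_i))$ over $\F$, with points $w_i$ and functions $\ell_i:\R\to\R$ chosen by the procedure.
\item \emph{Small budgets:} for $1\le T\le cd/\log n$,
\[
\M_T\ge c\Big(\frac{\eps^2}{T}+\alpha\Big).
\]
\end{enumerate}
\end{theorem}

The upper and lower bounds agree within a factor $O(\log 2d)$ for $T\le cd/\log n$ and for $T\ge d$. They agree within a constant for $T\ge d^2$. This is the precise meaning of \eqref{eq:headline}.

Part (a) covers reweighting, cross-fitting, bagging, boosting, synthetic data and changes of the training loss. In particular, if $d\eps^2\ge\log n$, polynomially many calls improve the worst-case error of uncorrected SGD by at most a constant factor.

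Part (b) shows that small budgets require precise optimization. For prediction there is no gain in order from taking $\alpha$ below $\eps^2$. For orthogonalization, stopping at $\alpha\asymp\eps^2$ can make $cd/\log n$ calls no better than none.

\paragraph{The Cost of the Known-Nuisance Rate.}
Fix a sufficiently large constant $C_\star$, and let $T_\star$ be the least $T\ge1$ with $\M_T\le C_\star d/n$.

\begin{corollary}\label{cor:phase}
In the setting of Theorem~\ref{thm:lower}, let $\alpha\le d/n$ and let $n$ be large. With constants depending on $K$ and $C_\star$:
\begin{enumerate}
\item If $\eps^4\le1/n$, then $c\min\{d/\log n,\ n\eps^2/d\}\le T_\star\le\min\{d,\ 4n\eps^2/d\}\le2n^{1/4}$.
\item If $1/n\le\eps^4\le d/n$, then $e^{cn\eps^4}/(2d)\le T_\star\le\lceil d\,e^{n\eps^4}\rceil$.
\item If $\eps^4\ge Cd/n$, then $T_\star=\infty$.
\end{enumerate}
\end{corollary}

For example, take $d=n^{2/5}$. At accuracy $\eps=n^{-1/4}$, the right number of regressions is of order $n^{1/10}$, compared with $n^{2/5}$ for coordinatewise OSGD. At accuracy $\eps=n^{-1/5}$, the rate $d/n$ is still attainable, but it takes $\exp(\Theta(n^{1/5}))$ regressions.

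\section{Related Work}\label{sec:related}

The closest work is that of \citet{yu2025}, whose Theorem~3 takes the estimate $\hat\Gamma$ as given. Our results account for the cost of producing the correction when the nuisance is a conditional mean. They also show that coordinatewise OSGD, or no correction when $d\eps^2\ge1$, has a nearly optimal nuisance term among procedures with polynomially many calls. The $n^{-1/4}$ condition is standard in double machine learning \citep{chernozhukov2018}, and \citet{chernozhukov2022} learn the correction for a given functional automatically. For a loss that is already orthogonal, \citet{foster2023} showed that a more complex target tolerates a less accurate nuisance. Corollary~\ref{cor:phase} gives the price of this tolerance when the orthogonalization has to be learned.

The term $\eps^4$ in Theorem~\ref{thm:lower} is the structure-agnostic lower bound of \citet{balakrishnan2023}; see also \citet{jin2024}. \citet{gu2026} refine the roles of approximation and estimation error for black-box classes. \citet{bonhomme2026} construct higher-order orthogonal moments for finite-dimensional nuisances, treating each component of the target moment separately. These papers do not study the number of regressions as a function of the target dimension.

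Correcting the nuisance instead of the loss is the idea of targeted learning \citep{vanderlaan2006,vanderlaan2024}, which uses explicit directions of correction. For linear or convex classes, optimality conditions can balance the residual against a whole class at once \citep{newey1994,hirshberg2021}. Multicalibration has a similar aim \citep{kim2022}. Our lower bounds use nonconvex classes. For sparse models, dithering resembles a randomized form of double selection \citep{belloni2014}.

Several of our tools come from other fields. Averaging fits on perturbed labels goes back to \citet{breiman2000}. Symmetry of mixed derivatives is used to differentiate through an optimizer by \citet{domke2010}, and randomly perturbed optimizers are studied by \citet{berthet2020} and \citet{niepert2021}. The passage from the ball to the sphere is the identity used by \citet{flaxman2005}. Lemma~\ref{lem:recip} combines these ideas with a perturbation along $\hat A$. The trade-off $d/\log T$ for approximate linear queries, including the use of a hidden direction, is known from misspecified linear bandits \citep{du2020,lattimore2020}, and Theorem~\ref{thm:net} is an application of that geometry. Theorem~\ref{thm:lower}(a) must in addition handle raw data and calls that return entire functions. Exponential separations for optimization oracles were proved in online learning by \citet{hazan2016}.

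\paragraph{Conclusion.}
Few regressions suffice to orthogonalize a high-dimensional gradient when they are accurate to order $n^{-1/4}$. Beyond that threshold the required number grows exponentially in $n\eps^4$. The results have three limits. We do not determine the error for $d/\log n\lesssim T<d$. The instance behind Theorem~\ref{thm:lower}(b) uses a design-dependent penalty, so a faster dependence on $T$ is not excluded for unpenalized least squares. Finally, the lower bounds concern black-box access, and a multi-output learner built for a particular class may avoid them.

\appendix
\part*{Appendix}

\section{Convergence Proofs for Stochastic Gradient}\label{app:upper}

\subsection{Overview}

Lemma~\ref{lem:sgd} reduces both upper bounds to the size of the mean gradient at $\ts$. Lemma~\ref{lem:dev} controls all differences between sample and population averages.

\paragraph{Proof Outline.}
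The proof of Theorem~\ref{thm:dither} has four steps.
\begin{enumerate}
\item Linearize the gradient in the nuisance.
\item Replace the average over calls by its conditional mean.
\item Replace approximate minimizers by exact ones.
\item Apply reciprocity and compare $\bar\gamma$ with $\gamma_0$.
\end{enumerate}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:dev}
Let $n\eps^2\ge1$. Consider a fixed family of at most $e^{6n\eps^2}$ pairs $(h,B)$ of functions of $Z$. Here $h$ is real, $B$ is a vector of dimension at most $2n\eps^2$, and both $h$ and $\ip{e,B}$ have $\psi_2$ norm at most $2K$ for all unit $e$. Define
\[
\Delta=1+\max_{(h,B)}\frac{|(P_n-P)[Bh]|}{\eps\|h\|_4+\eps^2}.
\]
Then $\Pr(\Delta>Ct)\le e^{-tn\eps^2}$ for all $t\ge1$. In particular, $\E\Delta^2\le C$.
\end{lemma}

\begin{proof}
For integers $q\ge2$, H\"older's inequality and the sub-Gaussian moment bounds give
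\[
\E|\ip{e,B}h|^q\le\|h\|_4^2\,\big\|h^{q-2}\ip{e,B}^q\big\|_2\le\|h\|_4^2\,C^qq!.
\]
By Bernstein's inequality, $|(P_n-P)[\ip{e,B}h]|\le C(\|h\|_4\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$. Take $x=Ctn\eps^2$. A union bound over the family and over a $1/2$-net of the unit sphere, of size at most $5^{2n\eps^2}$, proves the claim.
\end{proof}

\begin{lemma}\label{lem:sgd}
Suppose that Assumption~\ref{asm:loss} holds, $\|g-g_0\|_4\le1$ and $|\hat\theta-\ts|\le1$. Put $\xi=\nabla_\theta L(\ts,g)+b$. For fixed $g$ and $b$, the iterates of \eqref{eq:sgd} satisfy
\[
\E|\theta^{(t)}-\ts|^2\le3K^2|\xi|^2+\frac{24K^3d}{t+8K^3d}.
\]
\end{lemma}

\begin{proof}
Write $z=\theta-\ts$. Strong convexity gives
\[
\ip{\nabla_\theta L(\theta,g)+b,z}\ge K^{-1}|z|^2+\ip{\xi,z}\ge\tfrac{3}{4K}|z|^2-K|\xi|^2.
\]
Assumption~\ref{asm:loss}(b) gives $|b|^2\le2|\xi|^2+2Kd$, and hence $\E|S+b|^2\le2Kd|z|^2+6Kd+4|\xi|^2$. Let $r_t=\E|\theta^{(t)}-\ts|^2$. Expanding the square and using $\eta_t\le1/(4K^2d)$, we obtain
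\[
r_t\le(1-\eta_t/K)r_{t-1}+3K\eta_t|\xi|^2+6Kd\eta_t^2 .
\]
With $a_t=r_t-3K^2|\xi|^2$ and $j=t+8K^3d$, this reads $a_t\le(1-2/j)a_{t-1}+24K^3d/j^2$. Since $a_0\le1$ and $(1-2/j)/(j-1)\le1/j-1/j^2$, induction gives $a_t\le24K^3d/j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accuracy}}

Let $y$ be the labels \eqref{eq:labels} and let $f$ be an $\alpha$-minimizer. Choose $f'\in\F$ with $\|f'-\gamma^u\|_4\le\eps$, and put $h=f-f'$. Comparing the two objective values gives
\[
P_n[h(f+f'-2y)]\le2\eps^2.
\]
Assumptions~\ref{asm:loss}(c) and~\ref{asm:pilot}(a) give $\|f'-\E[y\mid W]\|_2\le C\eps$. Therefore
\[
P[h(f+f'-2y)]=\|h\|_2^2+2P[h(f'-y)]\ge\|h\|_2^2-C\eps\|h\|_2 .
\]
Apply Lemma~\ref{lem:dev} to all pairs $(f-f',f+f')$ and $(f-f',(\hat A,R))$. With probability at least $1-e^{-n\eps^2}$, simultaneously for all $(u,s)$, we obtain $\|h\|_2^2\le C\eps\|h\|_4+C\eps^2$. Since $\|h\|_4\le K\|h\|_2$, it follows that $\|h\|_4\le C\eps$. \qed

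\subsection{Proof of Lemma~\ref{lem:recip}}

Define
\begin{equation}\label{eq:phi}
\varphi(u,s)=\max_{f\in\F}\Big\{\ip{u,P_n[\hat Af]}+sP_n[Rf]-\tfrac12P_nf^2-\tfrac12\pen(f)\Big\}.
\end{equation}
This is a maximum of finitely many affine functions, and $f^*_{u,s}$ attains it. For each $s$, we therefore have $\nabla_u\varphi(u,s)=P_n[\hat Af^*_{u,s}]$ at almost every $u$. For each $u$, we have $\partial_s\varphi(u,s)=P_n[Rf^*_{u,s}]$ at almost every $s$.

Put $\psi(u)=\frac12(\varphi(u,1)-\varphi(u,-1))$. The left side of the lemma is $\E\nabla\psi(U)$. By the divergence theorem for Lipschitz functions, it equals $2d\,\E[e\,\psi(e/2)]$. Integration in $s$ gives $\psi(u)=\E_sP_n[Rf^*_{u,s}]$ for every $u$. Substituting this expression proves the identity. \qed

\subsection{Proof of Theorem~\ref{thm:dither}}

Let $\F_K=\{f\in\F:\|f\|_{\psi_2}\le K\}$. Let $\Delta$ be the variable of Lemma~\ref{lem:dev} for the pairs $(f-f',\hat A)$, $(f,\hat A)$ and $(\gamma^e,\hat A)$, where $f,f'\in\F_K$ and $e$ ranges over a $1/2$-net of the sphere. We work on $\Ev$, which depends only on $Z_1,\dots,Z_n$.

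For every $h$ we have $|P[\hat Ah]|\le C\|h\|_2$. By linearity in $u$, the net gives $|(P_n-P)[\hat A\gamma^u]|\le C\Delta\eps|u|$. Consequently, for every $\alpha$-minimizer $f$ at $(u,s)$,
\begin{equation}\label{eq:crude}
|P_n[\hat A\gamma^u]|\le C\Delta|u|,\qquad |P_n[\hat A(f-\gamma^u)]|\le C\Delta\eps .
\end{equation}

\emph{Step 1: linearization.}
Put $h_j=\frac12(f_{U_j,1}-f_{U_j,-1})$, and let $\hat h=\tilde g-\hat g$ be the average of the $h_j$. Then $\|h_j\|_4\le\eps$ and $\|\tilde g-g_0\|_4\le2\eps\le1$. Write $A_\star=A(\ts,g_0;Z)$. Since $\nabla_\theta L(\ts,g_0)=0$, integration along the segment from $g_0$ to $g$ and Assumption~\ref{asm:loss}(c) give
\begin{equation}\label{eq:lin}
\big|\nabla_\theta L(\ts,g)-P[A_\star(g-g_0)]\big|\le K\|g-g_0\|_4^2\qquad\text{if }\|g-g_0\|_4\le1 .
\end{equation}
Conditioning on $W$ shows that $P[A_\star(\hat g-g_0)]=-P[\gamma_0R]$. Also $|P[(A_\star-\hat A)\hat h]|\le K\eps^2$ and $|(P_n-P)[\hat A\hat h]|\le C\Delta\eps^2$. Hence
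\begin{equation}\label{eq:s1}
\big|\nabla_\theta L(\ts,\tilde g)+P[\gamma_0R]-P_n[\hat A\hat h]\big|\le C\Delta\eps^2 .
\end{equation}

\emph{Step 2: averaging.}
For $s=\pm1$, let $p_s=\E_UP_n[\hat Af_{U,s}]$. Given the sample, the vectors $P_n[\hat Ah_j]$ are independent with mean $\frac12(p_1-p_{-1})$. By \eqref{eq:crude}, each has norm at most $C\Delta\eps$. Thus
\begin{equation}\label{eq:s2}
\E\Big[\big|P_n[\hat A\hat h]-\tfrac12(p_1-p_{-1})\big|^2\,\Big|\,Z_1,\dots,Z_n\Big]\le C\Delta^2\eps^2/T .
\end{equation}

\emph{Step 3: tolerance.}
Fix $s=\pm1$. For $|z|\le1/2$, let $\Phi_s(z)=\E_U\varphi(z+U,s)$, with $\varphi$ as in \eqref{eq:phi}. Since $\E U=0$,
\[
\nabla\Phi_s(z)=P_n[\hat A\gamma^z]+\E_U\,q(z+U),\qquad q(u):=P_n[\hat A(f^*_{u,s}-\gamma^u)].
\]
The total variation distance between $U$ and $z+U$ is at most $C\sqrt d\,|z|$. This follows because a one-dimensional marginal of $U$ has density at most $C\sqrt d$. Together with \eqref{eq:crude}, it gives
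\[
|\nabla\Phi_s(z)-\nabla\Phi_s(0)|\le C\Delta(1+\sqrt d\,\eps)|z| .
\]
The function $f_{U,s}$ attains \eqref{eq:phi} within $\alpha/2$. Using it as a candidate at $z+U$ yields $\Phi_s(z)\ge\Phi_s(0)+\ip{p_s,z}-\alpha/2$. Therefore
\[
\ip{p_s-\nabla\Phi_s(0),z}\le\alpha/2+C\Delta(1+\sqrt d\,\eps)|z|^2 .
\]
Maximize over $|z|=\sqrt\alpha$, or let $|z|\to0$ if $\alpha=0$. Since $\alpha\le\eps^2$, we obtain
\begin{equation}\label{eq:s3}
|p_s-\nabla\Phi_s(0)|^2\le C\Delta^2(\alpha+d\eps^4).
\end{equation}

\emph{Step 4: reciprocity.}
Lemma~\ref{lem:recip} states that $\frac12(\nabla\Phi_1(0)-\nabla\Phi_{-1}(0))=P_n[\bar\gamma R]$. Since $\E[ee^\top]=I/d$, we have $\gamma_0=2d\,\E[e\gamma^{e/2}]$. Hence
\[
P_n[(\bar\gamma-\gamma_0)R]=2d\,\E_{e,s}[e\,\omega(e,s)],\qquad
\omega(e,s):=P_n[R(f^*_{e/2,s}-\gamma^{e/2})].
\]
Testing against a unit vector and applying Cauchy--Schwarz bounds the squared norm of this vector by $4d\,\E_{e,s}\omega^2$.

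For fixed $e$, let $\Delta_e$ be the variable of Lemma~\ref{lem:dev} for the pairs $(f-\gamma^{e/2},R)$ with $f\in\F_K$. Because $\E[R\mid W]=g_0-\hat g$, the population version of $\omega$ is at most $\eps^2$ in absolute value. Thus $|\omega(e,s)|\le C\Delta_e\eps^2$. By Fubini's theorem,
\begin{equation}\label{eq:s4}
\E\big[|P_n[(\bar\gamma-\gamma_0)R]|^2\one_\Ev\big]\le Cd\eps^4 .
\end{equation}

Combining \eqref{eq:s1}--\eqref{eq:s4} with $\E\Delta^2\le C$ gives
\[
\E\big[|\nabla_\theta L(\ts,\tilde g)-(P_n-P)[\gamma_0R]|^2\one_\Ev\big]\le C(\eps^2/T+\alpha+d\eps^4).
\]
Finally,
\[
(P_n-P)[\gamma_0R]=P_n[\gamma_0(V-g_0)]+(P_n-P)[\gamma_0(g_0-\hat g)].
\]
The second term has mean square at most $Cd\eps^2/n\le C\eps^4$, which proves the first claim. The first term has mean square at most $Cd/n$, so Lemma~\ref{lem:sgd} proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:net}}

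Let $b_n=P_n[\gamma_0R]$. Apply Lemma~\ref{lem:dev} to the pairs $(f-\gamma^u,R)$, where $f\in\F_K$ and $u$ is one of the at most $d5^d$ queried directions. As in Step~4 above, on $\Ev$ every queried $u$ satisfies
\[
|P_n[Rf_{u,0}]-\ip{u,b_n}|\le C\Delta\eps^2.
\]
By its definition, $\hat b$ satisfies the same inequalities. The property of $\mathcal N$ then bounds each block of $\hat b-b_n$ by $4C\Delta\eps^2$. Summing over blocks gives $|\hat b-b_n|^2\le C\Delta^2\eps^4\lceil d/m\rceil$. By \eqref{eq:lin},
\[
|\nabla_\theta L(\ts,\hat g)+\hat b|\le|(P_n-P)[\gamma_0R]|+|\hat b-b_n|+K\eps^2 .
\]
Since $\lceil d/m\rceil\le C(1+d/\log(eT/d))$, Lemma~\ref{lem:sgd} completes the proof. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Overview}

We use the loss of Example~2 and the pilot $(\hat\theta,\hat g)=(0,0)$, so that $\hat A=X$ and $R=V$. In every construction, $V$ and the projections of $X$ on unit vectors have bounded $\psi_2$ norms. Assumptions~\ref{asm:loss} and~\ref{asm:pilot}(b) then hold with an absolute $K$. Increasing $K$ only enlarges the set of admissible instances, so all constants in this section are absolute. The hypotheses force $n$ to be large.

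Each instance is drawn from a prior. We call an event \emph{likely} if it has probability at least $1-10^{-4}$. In each construction the instance is admissible with probability at least $0.98$, and every procedure reaches the stated accuracy with average probability at most $0.55$. Some admissible instance therefore has success probability below $2/3$.

\paragraph{Proof Outline.}
For part (a), one informative function is placed among many random decoys. A call finds it only if the labels align with a hidden direction. For part (b), the oracle acts as a random quantizer, and we bound the information revealed by each quantized answer.

\subsection{Technical Lemmas}

We use Hoeffding's inequality, concentration on the sphere and standard bounds for Gaussian matrices \citep{vershynin2018}. We also use two further facts.

First, let $Q_N$ be the empirical measure of $N\ge2$ independent draws from $Q$, and let $\mathcal B$ be a family of sets with VC dimension $v\ge1$. With probability at least $1-1/N$, all $B\in\mathcal B$ satisfy
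\begin{equation}\label{eq:vc}
\tfrac12Q(B)-\frac{Cv\log N}{N}\le Q_N(B)\le2Q(B)+\frac{Cv\log N}{N}.
\end{equation}
This follows from the relative deviation inequalities in \citet[Thm.~5.1]{boucheron2005}. We apply it to balls and to halfspaces in $\R^j$, for which $v=j+1$.

Second, let $\beta$ have an isotropic Gaussian law with variance $\tau^2$ on an affine subspace, restricted to a convex set of positive measure. Then
\begin{equation}\label{eq:bl}
\E\exp\ip{z,\beta-\E\beta}\le\exp(\tau^2|z|^2/2)\qquad\text{for all }z.
\end{equation}
Indeed, by the inequality of \citet{brascamp1976}, every exponential tilt of this law has covariance at most $\tau^2I$.

The first lemma uses the splitting of Rademacher sums due to \citet{montgomery1990}.

\begin{lemma}\label{lem:signs}
Let $k\le M$ be positive and even, and let $y\in\R^M$. Let $J$ index $k$ coordinates of largest absolute value, and let $y'$ be $y$ with those coordinates set to zero. Call $y$ \emph{flat} if $\max_w|y'_w|\le|y'|/\sqrt k$, and define
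\[
\Lambda(y)=\sum_{w\in J}|y_w|+\frac{\sqrt k}{4}\,|y'|\,\one\{y\text{ is flat}\}.
\]
\begin{enumerate}[label=(\roman*)]
\item A uniform $\zeta\in\{\pm1\}^M$ satisfies $\ip{y,\zeta}\ge\Lambda(y)$ with probability at least $8^{-k}/2$.
\item Suppose that $\zeta\in\{\pm1\}^M$ differs from $\operatorname{sign}(y)$ on at least $k/8$ coordinates of $J$, where $\operatorname{sign}(0)=1$. If also $\ip{y',\zeta}\le\sqrt k\,|y'|/4$, then $\ip{y,\zeta}\le\Lambda(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The signs agree on $J$ with probability $2^{-k}$. If $y$ is not flat or $y'=0$, it remains only to require $\ip{y',\zeta}\ge0$, which has probability at least $1/2$.

Otherwise put $b=|y'|^2/k$. Each squared coordinate of $y'$ is at most $b$. We can therefore greedily form $k/2$ disjoint groups outside $J$ whose squared norms lie in $[b,2b)$. By the Paley--Zygmund inequality and symmetry, each group contributes at least $\sqrt b/2$ with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. Hence $\ip{y',\zeta}\ge\sqrt k\,|y'|/4$ with probability at least $\frac12(3/32)^{k/2}\ge4^{-k}/2$.

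(ii) The flat case is immediate. Otherwise $|y_w|>|y'|/\sqrt k$ for all $w\in J$. The disagreements then lower the sum over $J$ by at least $\sqrt k\,|y'|/4$, which cancels the contribution of $y'$.
\end{proof}

\begin{lemma}\label{lem:code}
Fix a constant $\rho\ge1$. Let $n$ be large, $d\le n$ and $1/(2\sqrt n)\le r\le1$. There is a finite set $\mathcal C$ in the ball of radius $2\rho$ in $\R^d$, with $\log|\mathcal C|\le Cd\log n$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every point of norm at most $\rho$ is within distance $r$ of $\mathcal C$.
\item Let $\pi(x)$ be the point of $\mathcal C$ nearest to $x$, with ties broken by a fixed order. Suppose that $x$ is random, $|\E x|\le\rho$, and $\E e^{\ip{z,x-\E x}}\le e^{\sigma^2|z|^2/2}$ for all $z$. Then the entropy of $\pi(x)$ is at most $C\log n+32d^2\sigma^2/r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
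Draw $N=\lceil n^3(2\rho/r)^d\rceil$ uniform points from the ball of radius $2\rho$. Since $d\log N=o(n^3)$, \eqref{eq:vc} shows that some realization satisfies (i) and
\begin{equation}\label{eq:count}
\#\{z\in\mathcal C:|z-\bar x|\le tr\}\le5n^3t^d\qquad\text{for all }\bar x\in\R^d,\ t\ge1 .
\end{equation}

For (ii), put $\bar x=\E x$ and let $H$ be the entropy of $\pi(x)$. Give $z\in\mathcal C$ the weight $\max\{1,|z-\bar x|/r\}^{-(d+1)}$. By \eqref{eq:count}, the total weight is at most
\[
\int_1^\infty(d+1)t^{-(d+2)}\,5n^3t^d\,dt=5n^3(d+1).
\]
Entropy is at most cross-entropy, so
\begin{equation}\label{eq:ent}
H\le\log\big(5n^3(d+1)\big)+\frac{d+1}{r}\,\E\big(|\pi(x)-\bar x|-r\big)_+ .
\end{equation}

Let $z_0=\pi(\bar x)$. For $z\ne z_0$, put $e_z=(z-z_0)/|z-z_0|$, and put $e_{z_0}=0$. If $z=\pi(x)$, then $|z-x|\le|z_0-x|$, and hence
\[
0\le|z-\bar x|^2-|z_0-\bar x|^2\le2\ip{x-\bar x,z-z_0}.
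\]
We have $|z-z_0|\le|z-\bar x|+|z_0-\bar x|$ and $|z_0-\bar x|\le r$. It follows that
\[
(|z-\bar x|-r)_+\le|z-\bar x|-|z_0-\bar x|\le2\ip{x-\bar x,e_z}.
\]

We now use the selection inequality of \citet{russo2016}. If $\pi(x)=z$ has probability $p_z>0$, the exponential moment bound gives
$\E[\ip{x-\bar x,e_z}\mid\pi(x)=z]\le\sigma\sqrt{2\log(1/p_z)}$.
Averaging over $z$ and using Jensen's inequality yields $\E\ip{x-\bar x,e_{\pi(x)}}\le\sigma\sqrt{2H}$. Substitution in \eqref{eq:ent} gives
\[
H\le C\log n+2\sqrt2\,(d+1)\frac\sigma r\sqrt H\le C\log n+\frac H2+4(d+1)^2\frac{\sigma^2}{r^2}.
\]
Since $d+1\le2d$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

For the term $d/n$, take $W$ constant, $V$ a uniform sign, $X\mid V\sim N(V\ts,I)$ with $|\ts|\le\eps$, and $\F=\{0\}$. Then $g_0=0$ and $\gamma_0=0$, so the instance is admissible. Observing $(X,V)$ is equivalent to observing $VX\sim N(\ts,I)$. The classical lower bound for the Gaussian location model gives $\M_T\ge cd/n$. We turn to the second term.

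\emph{Construction.}
Let $\eps_0=c_0\eps$ for a small constant $c_0$. Let $k$ be the largest even integer at most $n\eps_0^2/5$. For another small constant $c_1$, set
\[
\kappa^2=\max\Big\{1,\frac{d}{\log(2dT)}\Big\},\qquad
\delta=c_1\eps_0,\qquad \nu=\min\{1/4,\ \delta\kappa\}.
\]
Let $W$ be uniform on $\{1,\dots,M\}$, where $M=10^5n^2$. Draw $u_\star$ uniformly from the unit sphere. Independently, draw uniform sign vectors $\zeta_0,\dots,\zeta_N\in\{\pm1\}^M$, where $N=\lceil e^{3k}\rceil$.

Given $W=w$, let $(X,V)$ have density
\[
1+\zeta_0(w)\mu(x,v),\qquad \mu(x,v)=\nu\sin\ip{u_\star,x}+\delta v,
\]
with respect to the base law $N(0,I_d)\otimes\mathrm{Unif}\{\pm1\}$. Note that $|\mu|\le1/2$. Direct integration gives $\E[XV\mid W]=0$ and
\[
g_0=\delta\zeta_0,\qquad \gamma_0=e^{-1/2}\nu\,u_\star\zeta_0,\qquad \ts=-e^{-1/2}\nu\delta\,u_\star .
\]

Let $\F$ consist of the functions $a\zeta_j$, where $0\le j\le N$ and $a\in\eps_0\mathbb Z\cap[-\nu,\nu]$. There are at most $2d$ nonzero amplitudes $a$. The oracle has no penalty. It returns the first exact minimizer in an ordering that puts the nonzero multiples of $\zeta_0$ last.

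\emph{Admissibility.}
The pilot error is at most $2\delta\le\eps_0$, and every $\gamma^u$ with $|u|\le1$ is within $\eps_0$ of $\F$. For suitable constants in the theorem, $d+\log|\F|\le n\eps_0^2$ and $\alpha\le\eps_0^2$. By Hoeffding's inequality, it is likely that $|P[\zeta_i\zeta_j]|\le1/2$ for all $i\ne j$. In that case $\|f-f'\|_\infty\le2\|f-f'\|_2$ on $\F$. Lemma~\ref{lem:accuracy}, applied at level $\eps_0$, shows that the instance is admissible if $c_0$ is small.

\emph{The reduced run.}
It is likely that $W_1,\dots,W_{2n}$ are distinct, and we condition on such covariates. Averaging over $\zeta_0$ shows that the pairs $(X_i,V_i)$ are independent draws from the base law. They are independent of $u_\star$ and of the decoys $\zeta_1,\dots,\zeta_N$. Given the data, the decoys and $u_\star$, the coordinates of $\zeta_0$ are independent. Their means are $\mu(X_i,V_i)$ at $W_i$ and zero elsewhere.

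Run the procedure against the oracle from which the nonzero multiples of $\zeta_0$ have been deleted. This \emph{reduced run} depends only on the data, the decoys and the internal randomness. It is therefore independent of $u_\star$. We show that it coincides with the true run with probability at least $0.99$. If $\kappa=1$, then $\nu<\eps_0$ and $\F=\{0\}$, so there is nothing to prove. We may thus assume $\log(2dT)<d$.

Fix a call of the reduced run and a nonzero amplitude $a$. On sign vectors $\zeta$, the objective $\sum_i\ell_i(a\zeta(w_i))$ is affine. Write it as a constant minus $\ip{y,\zeta}$. In this way the reduced run defines at most $2dT$ vectors $y\in\R^M$. It suffices to prove that each of them satisfies
\begin{equation}\label{eq:lose}
\ip{y,\zeta_0}\le\Lambda(y)\le\max_{j\ge1}\ip{y,\zeta_j}.
\end{equation}
Indeed, a decoy then does at least as well as $\zeta_0$ at every amplitude, and the two runs agree by induction on the calls.

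The second inequality in \eqref{eq:lose} is likely to hold for all $y$ at once. This follows from Lemma~\ref{lem:signs}(i) and \eqref{eq:vc} for halfspaces, because $k\ge C\log n$ implies $N8^{-k}\ge CM\log N$.

For the first inequality, it is likely that the matrix with rows $X_i$ has operator norm at most $C\sqrt n$. Condition on the data and the reduced run, and take $J$ and $y'$ from Lemma~\ref{lem:signs}. The function
\[
F(u)=\sum_{i\le2n}y'_{W_i}\sin\ip{u,X_i}
\]
is odd and $C\sqrt n\,|y'|$-Lipschitz. By concentration on the sphere and Hoeffding's inequality, each of the bounds
\[
F(u_\star)\le C\sqrt n\,|y'|/\kappa,\qquad
\ip{y',\zeta_0}-\nu F(u_\star)-\delta\sum_{i\le2n}y'_{W_i}V_i\le C\sqrt d\,|y'|
\]
fails with probability at most $10^{-4}/(2dT)$. When both hold,
\[
\ip{y',\zeta_0}\le C(\delta\sqrt n+\sqrt d)\,|y'|\le\sqrt k\,|y'|/4 .
\]
The last step holds because $c_1$ is small and $k\ge Cd$.

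Each coordinate of $\zeta_0$ in $J$ differs from $\operatorname{sign}(y)$ with conditional probability at least $1/4$. Fewer than $k/8$ of them differ with probability at most $e^{-k/32}\le10^{-4}/(2dT)$. Lemma~\ref{lem:signs}(ii) and a union bound now prove \eqref{eq:lose}.

\emph{Conclusion.}
The output $\tilde\theta$ of the reduced run is independent of the symmetric vector $\ts$. With probability at least $1/2$ we have $\ip{\tilde\theta,\ts}\le0$, and then
\[
|\tilde\theta-\ts|^2\ge e^{-1}\nu^2\delta^2\ge c\min\{\eps^2,\eps^4\kappa^2\}.
\]
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

We use one construction with two choices of the parameters $r$ and $\tau$. The constant $\rho$ is fixed below, and $c_1,c_2$ are then chosen small.
\begin{itemize}
\item \emph{Case 1}, for the term $\eps^2/T$: take $r=c_1\eps$ and $\tau^2=c_2r^2/(dT)$.
\item \emph{Case 2}, for the term $\alpha$: take $r=\sqrt\alpha/2$ and $\tau\sqrt d=r/(2\rho)$. By part (a), we may assume $\alpha\ge d/n$.
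\end{itemize}
In both cases $r\ge1/(2\sqrt n)$ and $2\tau\sqrt d\le r\le1/2$. The condition $1\le T\le cd/\log n$ forces $d$ to be large and $T\le d/2$.

\emph{The law of the data.}
Draw $\beta\sim N(0,\tau^2I_d)$, conditioned on $|\beta|\le2\tau\sqrt d$. The conditioning event has probability at least $3/4$. For $w=1,\dots,M$, draw independent vectors $(X(w),V(w))\sim N(0,I_{d+1})$, and set
\[
\chi(w)=X(w)+V(w)\beta .
\]
Under $P$, the covariate $W$ is uniform on $\{1,\dots,M\}$. Given $W=w$, the pair $(X,V)$ follows the conditional law of $(X(w),V(w))$ given $\chi(w)$ and $\beta$. With $\Sigma=I+\beta\beta^\top$, Gaussian conditioning gives
\begin{equation}\label{eq:inst}
\gamma_0=\Sigma^{-1}\chi,\qquad g_0=\frac{\ip{\beta,\chi}}{1+|\beta|^2},\qquad \ts=-\frac{\beta}{1+|\beta|^2}.
\end{equation}

Choose $M$ so large that two events are likely. The first is that the $2n$ covariates are distinct. The second is that $\|\ip{z,\chi(W)}\|_{\psi_2}\le C|z|$ for all $z$; this follows from the law of large numbers on a finite net. When the covariates are distinct, we may realize the sample as $(X_i,V_i)=(X(W_i),V(W_i))$. This does not change the joint law of the sample and the instance. It is also likely that
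\begin{equation}\label{eq:gram}
\big\|P_n[(X,V)(X,V)^\top]-I\big\|_{\rm op}\le C\sqrt{d/n}\le1 .
\end{equation}

\emph{The class.}
We first introduce decoys whose purpose is to absorb calls with large labels. Let $D=d+2\log n$. Draw $\lceil e^{2D}\rceil$ functions $\zeta_j$ with independent standard normal values, independently of everything else. Put
\[
\|y\|_n^2=P_ny^2,\qquad G(y)=\sqrt{n/D}\,\max_jP_n[y\zeta_j].
\]
A halfspace at distance $\sqrt D$ from the origin has Gaussian measure at least $e^{-D}$. By \eqref{eq:vc}, it is therefore likely that $G(y)\ge\|y\|_n$ for all $y\in\R^n$.

The labels \eqref{eq:labels} lie in a $(d+1)$-dimensional subspace that is independent of the decoys. A Gaussian tail bound for the projections onto this subspace, with a union bound over $j$, makes it likely that $G(y)\le C_0\|y\|_n$ on the subspace. Fix $\rho=8C_0+4$ and $\lambda=20\rho$.

Let $\mathcal C$ be the set from Lemma~\ref{lem:code}. The class $\F$ consists of two kinds of functions, each with a cost $\Omega$:
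\[
f_z=\ip{z,\chi}\ \ (z\in\mathcal C),\quad \Omega(f_z)=|z|^2;\qquad\qquad
\tfrac\lambda2\sqrt{n/D}\,\zeta_j,\quad \Omega=\lambda\rho/4 .
\]
Set $\pen(f)=\Omega(f)-P_nf^2$. The oracle then maximizes the score $2P_n[yf]-\Omega(f)$. For labels $y$, write
\[
x_0=P_n[yX],\qquad t=P_n[yV],\qquad x=x_0+t\beta .
\]
The score of $f_z$ is $2\ip{x,z}-|z|^2=|x|^2-|x-z|^2$. The best decoy has score $\lambda(G(y)-\rho/4)$. By \eqref{eq:gram}, each of $|x_0|$, $|t|$ and $|x|$ is at most $2\|y\|_n$.

If $\|y\|_n\ge\rho/2$, the best decoy scores at least $10\rho\|y\|_n$, while every $f_z$ scores at most $8\rho\|y\|_n$. The oracle returns the best decoy.

If $\|y\|_n<\rho/2$, then $|x_0|,|t|,|x|\le\rho$. The oracle returns the better of the best decoy and $f_z$, where
\begin{equation}\label{eq:answer}
z=\pi(x)\ \text{ in Case 1},\qquad z=\pi(x_0)\ \text{ in Case 2}.
\end{equation}
In Case 1 the answer is exact. In Case 2 it is an $\alpha$-minimizer, because $|x-\pi(x_0)|\le r+\rho|\beta|\le\sqrt\alpha$. Ties are broken by a fixed order. Outside the likely events, the oracle returns an exact minimizer.

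\emph{Admissibility.}
We have $d+\log|\F|\le Cd\log n\le n\eps^2$. By \eqref{eq:inst}, the pilot error is at most $C|\beta|\le\eps$.

The labels \eqref{eq:labels} satisfy $\|y\|_n\le2$ and $G(y)\le2C_0$. Every decoy then scores at most $-\lambda$, while $f_{\pi(x)}$ scores at least $-r^2$. Thus every $\alpha$-minimizer is some $f_z$ with $|z-x|\le r+\sqrt\alpha$. Moreover, $|x-u|\le C(\sqrt{d/n}+|\beta|)$ and $|\Sigma^{-1}u-u|\le|\beta|^2$. It follows that
\[
\|f_z-\gamma^u\|_4\le C\big(r+\sqrt\alpha+\sqrt{d/n}\big)\le\eps,\qquad \|f_z\|_{\psi_2}\le C .
\]
So $\Ev$ fails with probability at most $10^{-3}$, averaged over the prior. By Markov's inequality, the instance is admissible with probability at least $0.98$.

\emph{Information in the answers.}
Give the procedure the tables $X(\cdot)$ and $V(\cdot)$, the decoys and $\mathcal C$. These objects, the covariates and the internal randomness are independent of $\beta$. Condition on all of them, within the likely events that concern them.

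A call with $\|y\|_n\ge\rho/2$ now reveals nothing. For any other call, reveal the point $z$ in \eqref{eq:answer} and the number $\ip{z,\beta}$. These determine the whole function $f_z$ and its score, and hence the answer. By adding calls if needed, we may assume that the transcript is $(z_j,\ip{z_j,\beta})_{j\le T}$. Let $\mathbb P$ be the joint law of $\beta$ and the transcript. Let $p_j$ be the conditional law of $z_j$ given the earlier transcript.

Define a reference law $\mathbb Q$ as follows. Draw $\beta\sim N(0,\tau^2I)$ without conditioning. At step $j$, draw $z_j$ from $p_j$ using only the earlier transcript, and then reveal $\ip{z_j,\beta}$. The kernels $p_j$ are extended arbitrarily to transcripts that do not occur under $\mathbb P$. Then
\begin{equation}\label{eq:lr}
\frac{d\mathbb P}{d\mathbb Q}
=\frac{\one\{|\beta|\le2\tau\sqrt d\}}{\mathbb Q(|\beta|\le2\tau\sqrt d)}
\prod_{j=1}^T\frac{\one\{z_j\text{ satisfies \eqref{eq:answer}}\}}{p_j(z_j)} .
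\end{equation}
The same formula holds for each initial segment of the transcript.

Under $\mathbb Q$, the law of $\beta$ given such a segment is Gaussian, conditioned only on the revealed linear measurements. For a fixed segment, \eqref{eq:lr} is a constant multiple of the indicator of a convex set, because the cells of $\pi$ are convex. Under $\mathbb P$, the conditional law of $\beta$ therefore satisfies \eqref{eq:bl} at every step.

In Case 1, Lemma~\ref{lem:code}(ii) applies at each step with $\sigma=\rho\tau$. In Case 2, the point $z_j$ is determined by the past and has zero conditional entropy. Taking the expected logarithm in \eqref{eq:lr} gives, in Case 1,
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\log\tfrac43+CT\log n+32\,T d^2\rho^2\tau^2/r^2
=\log\tfrac43+CT\log n+32c_2\rho^2d\le d/10 .
\]
In Case 2 the divergence is at most $\log\frac43\le d/10$.

\emph{Conclusion.}
For a small constant $c_3$, let $\mathcal S$ be the event that $|\beta|\le1/2$ and $|\tilde\theta-\ts|\le c_3\tau\sqrt d$, with $\ts$ given by \eqref{eq:inst}. On the ball $|\beta|\le1/2$, the map $\beta\mapsto\beta/(1+|\beta|^2)$ has a symmetric Jacobian that is at least $I/3$. For a given transcript, $\mathcal S$ thus confines $\beta$ to a set of diameter at most $6c_3\tau\sqrt d$.

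Under $\mathbb Q$, given the transcript, the projection of $\beta$ orthogonal to $z_1,\dots,z_T$ is an isotropic Gaussian vector with variance $\tau^2$ in at least $d/2$ dimensions. Bounding its density and the volume of a ball gives
\[
\mathbb Q(\mathcal S)\le(Cc_3)^{d/2}\le e^{-d}.
\]
The data processing inequality for the event $\mathcal S$ now yields
\[
\mathbb P(\mathcal S)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal S))}\le\frac15 .
\]
Hence $\M_T\ge c_3^2\tau^2d$. This is of order $\eps^2/T$ in Case 1 and of order $\alpha$ in Case 2. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

In the first regime, $d\eps^4\le d/n$. Apply Theorem~\ref{thm:dither} with $T=2\lceil n\eps^2/d\rceil\le4n\eps^2/d$, or Theorem~\ref{thm:net} with $T=d$. The smaller of $d$ and $4n\eps^2/d$ is at most $2\sqrt n\,\eps\le2n^{1/4}$. The lower bound is Theorem~\ref{thm:lower}(b).

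In the second regime, apply Theorem~\ref{thm:net} with $T=\lceil de^{n\eps^4}\rceil$. For large $n$, the condition $n\eps^2\ge Cd\log n$ implies $c\eps^2>C_\star d/n$. Theorem~\ref{thm:lower}(a) therefore forces $\log(2dT_\star)\ge cn\eps^4$.

In the third regime, Theorem~\ref{thm:lower}(a) gives $\M_T\ge c\eps^4>C_\star d/n$ for every $T$. \qed

\begin{thebibliography}{99}\small

\bibitem[Balakrishnan et~al.(2023)]{balakrishnan2023}
S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

\bibitem[Baur and Strassen(1983)]{baur1983}
W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.

\bibitem[Belloni et~al.(2014)]{belloni2014}
A.~Belloni, V.~Chernozhukov, and C.~Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81, 2014.

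\bibitem[Berthet et~al.(2020)]{berthet2020}
Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P. Vert, and F.~Bach. Learning with differentiable perturbed optimizers. In \emph{NeurIPS}, 2020.

\bibitem[Bonhomme et~al.(2026)]{bonhomme2026}
S.~Bonhomme, K.~Jochmans, W.~K. Newey, and M.~Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.

\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[Breiman(2000)]{breiman2000}
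L.~Breiman. Randomizing outputs to increase prediction accuracy. \emph{Machine Learning}, 40, 2000.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.

\bibitem[Chernozhukov et~al.(2022)]{chernozhukov2022}
V.~Chernozhukov, W.~K. Newey, and R.~Singh. Automatic debiased machine learning of causal and structural effects. \emph{Econometrica}, 90, 2022.

\bibitem[Domke(2010)]{domke2010}
J.~Domke. Implicit differentiation by perturbation. In \emph{NeurIPS}, 2010.

\bibitem[Du et~al.(2020)]{du2020}
S.~S. Du, S.~M. Kakade, R.~Wang, and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem[Flaxman et~al.(2005)]{flaxman2005}
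A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Gu et~al.(2026)]{gu2026}
Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

\bibitem[Hazan and Koren(2016)]{hazan2016}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Hirshberg and Wager(2021)]{hirshberg2021}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Jin and Syrgkanis(2024)]{jin2024}
J.~Jin and V.~Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

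\bibitem[Kim et~al.(2022)]{kim2022}
M.~P. Kim, C.~Kern, S.~Goldwasser, F.~Kreuter, and O.~Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS}, 119, 2022.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Montgomery-Smith(1990)]{montgomery1990}
S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the AMS}, 109, 1990.

\bibitem[Newey(1994)]{newey1994}
W.~K. Newey. The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62, 1994.

\bibitem[Niepert et~al.(2021)]{niepert2021}
M.~Niepert, P.~Minervini, and L.~Franceschi. Implicit MLE: backpropagating through discrete exponential family distributions. In \emph{NeurIPS}, 2021.

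\bibitem[Russo and Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

\bibitem[van~der Laan et~al.(2024)]{vanderlaan2024}
L.~van~der Laan, M.~Carone, and A.~Luedtke. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972, 2024.

\bibitem[van~der Laan and Rubin(2006)]{vanderlaan2006}
M.~J. van~der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{International Journal of Biostatistics}, 2, 2006.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yu et~al.(2025)]{yu2025}
F.~Yu, R.~Mehta, A.~Luedtke, and Z.~Harchaoui. Stochastic gradients under nuisances. In \emph{NeurIPS}, 2025. arXiv:2508.20326.

\end{thebibliography}
\end{document}
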